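# An $O(n^{1/3+\varepsilon})$-Approximation for Minimum Shared Edges in Simple Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum shared edges problem asks for $k$ paths between two vertices of a directed graph such that as few edges as possible lie on more than one path. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm with approximation factor $O(n^{\varepsilon}\min\{n^{1/3},m^{1/4}\})$ on simple digraphs with $n$ vertices and $m$ edges. This improves the factor $O(\min\{n^{3/4},m^{1/2}\})$ of Assadi *et al.* The result comes from an algorithm for the minimum vulnerability problem, in which edges have costs and capacities, and an edge is paid for when more than $r$ paths use it. That algorithm runs in time polynomial in the input size and $k$. Its factor is $K^{\varepsilon}\min\{\sqrt K,p\}$ times a polylogarithm of $mk$, where $K=k/(r+1)$ and $p$ is the number of edges paid for in an optimal solution. The previous factor was $\lfloor K\rfloor$.

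## 1 Introduction

This paper concerns the approximability of two NP-hard routing problems. The first is the *minimum shared edges* (MSE) problem of Omran *et al.* [13].

**Problem 1 (Minimum Shared Edges).** The input is a directed graph $G=(V,E)$, two vertices $s\ne t$, and a positive integer $k$. Choose $k$ paths from $s$ to $t$ so that as few edges as possible lie on two or more of them. Such edges are *shared*.

The problem models the choice of $k$ alternative routes in a network where each link common to several routes must be protected. Assadi *et al.* [2] extended it with protection costs, capacities, and a threshold for protection.

**Problem 2 (Minimum Vulnerability).** In addition to $G,s,t,k$, the input contains a cost $c_e\ge0$ and an integer capacity $U_e$ for each edge, and an integer $0\le r<k$. Choose $k$ paths from $s$ to $t$, at most $U_e$ of them through each edge $e$. An edge on more than $r$ of the paths is *$r$-vulnerable*, and the total cost of these edges is to be minimized.

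MSE is the case $r=1$ with unit costs and capacities $k$. The case $r=0$ is the *minimum edge-cost flow* (MECF) problem. Throughout, we write
$$n=|V|,\qquad m=|E|,\qquad K=\frac{k}{r+1},\qquad L=\log_2(2mk).$$
We denote the optimal cost by OPT, and the number of $r$-vulnerable edges in some fixed optimal solution by $p$. A digraph is *simple* if no two edges have the same tail and the same head. Since a solution lists $k$ paths, *polynomial time* means polynomial in the input size and $k$.

**Previous Work.** Krumke *et al.* [11] gave a $k$-approximation for MECF, from which Omran *et al.* [13] derived a $(k-1)$-approximation for MSE. Assadi *et al.* [2] obtained the factor $\lfloor K\rfloor$ for minimum vulnerability by a primal-dual method. By comparing its output with a shortest path, they obtained the factor $O(\min\{n^{3/4},m^{1/2}\})$ for MSE. We know of no published improvement of these bounds. Hajiaghayi *et al.* [9] gave an $O(\sqrt{k\log k})$-approximation for a bipartite special case of MECF. Neither MSE nor MECF can be approximated within $2^{\log^{1-\varepsilon}n}$ unless NP has quasi-polynomial-time algorithms [5, 13].

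Later work has concentrated on exact algorithms. On undirected graphs, MSE [7] and minimum vulnerability [15] are fixed-parameter tractable in $k$, and MSE is W[2]-hard in the number of shared edges [7]. Special graph classes are treated in [1], and MSE remains NP-hard on planar digraphs [8]. Zhao *et al.* [17] recently solved MECF in polynomial time for every fixed $k$.

**Our results.** For every fixed $\varepsilon>0$, we obtain the following factors by deterministic polynomial-time algorithms.

- For MSE, we obtain $O(n^{1/3+\varepsilon})$ on simple digraphs and $O(m^{1/4+\varepsilon})$ on all digraphs (Theorem 12). When $m=O(n)$, the factor thus drops from $O(\sqrt n)$ to $O(n^{1/4+\varepsilon})$.
- For minimum vulnerability with arbitrary costs, capacities and threshold, we obtain $O(K^\varepsilon L^{O(1/\varepsilon)}\min\{\sqrt K,p\})$ (Theorem 10). For $\varepsilon<1/2$, this beats $\lfloor K\rfloor$ once $K$ exceeds a suitable polylogarithm of $mk$. We claim no improvement for smaller $K$.
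- On planar digraphs, the same analysis holds without the term $\min\{\sqrt K,p\}$. This gives $O(n^\varepsilon)$ for MSE on simple planar digraphs.

In Section 2, we describe a linear program that builds large flows recursively from smaller ones, and we round it. In Section 3, which contains the main argument, we bound its value by cutting optimal paths at several scales and counting the subpaths whose endpoints few other paths share. In Section 4, we combine the factors $\sqrt k$ and $p$ with the factor of a shortest path. All three are needed for the exponent $1/3$.

Several ingredients are borrowed. Trading recursion depth for a factor $k^\varepsilon$ comes from work on directed Steiner trees [4, 16]. Recursive linear programs with top-down randomized rounding are used by Li *et al.* [12] and Bamas *et al.* [3], and our moment estimate is of the kind common in that line of work. The derandomization follows Raghavan [14]. The first count in Lemma 7 adapts the usual bound on the size of an acyclic flow (see [10]). The comparison with a shortest path is from [2], and Lemma 11 uses the layering argument of Even and Tarjan [6].

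## 2 A Recursive Rounding Algorithm

In this section, we present the algorithm for minimum vulnerability. We assume that the instance is feasible, that $U_e\le k$, and that $G$ has no loops or isolated vertices. Hidden constants may depend on $\varepsilon$. Set
$$d=\max\{2,\lceil1/\varepsilon\rceil\},\qquad q=\lceil(4K)^{1/d}\rceil,\qquad M=\lfloor\log_2m\rfloor+3,$$
$$\Lambda=2M^d,\qquad \Gamma=\lceil(d+1)\Lambda\ln(7m)\rceil .$$
Then $q=O(K^\varepsilon)$, $4K\le q^d=O(K)$, and $\Gamma=O(L^{d+1})$. An *$x$-$y$ cut* is the set of arcs leaving a vertex set that contains $x$ but not $y$.

The algorithm maintains a set $B$ of *bought* edges, which initially consists of the edges of cost zero. Let $u^B_e=U_e$ for $e\in B$, and $u^B_e=\min\{r,U_e\}$ otherwise. An integral flow of value $k$ under $u^B$ yields a solution of cost at most $c(B)$.

Suppose that an integral maximum flow $\varphi$ under $u^B$ has value $k-D$, where $D\ge1$. We call $D$ the *deficit*. The *residual network* $H=(V,A)$ has three arcs for each edge $e=(x,y)$:

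- a *free* arc $(x,y)$ of capacity $u^B_e-\varphi_e$ and cost zero;
- a *free* arc $(y,x)$ of capacity $\varphi_e$ and cost zero;
- a *paid* arc $(x,y)$ of capacity $U_e-u^B_e$ and cost $c_e$, which we identify with $e$.

Arcs of capacity zero are deleted, so all paid arcs have positive cost. Write $u_a$ and $c_a$ for the capacity and cost of an arc $a$, and $\chi_a\in\mathbb R^A$ for its unit vector. Let $B'$ be a set of paid arcs, and let $S$ contain $s$ but not $t$. The net flow of $\varphi$ out of $S$ is $k-D$, and therefore
$$\sum_{e\in E\text{ leaving }S}u^{B\cup B'}_e\;=\;k-D+\sum_{\substack{a\in A\text{ leaving }S\\ a\text{ free or }a\in B'}}u_a. \tag{1}$$

Let $b_i=Dq^{i-d}$ for $0\le i\le d$. We will build a flow of value $b_i$ from $q$ chains, each a concatenation of paid arcs and flows of value $b_{i-1}$.

For $1\le i\le d$ and $x,y\in V$, we define a set $Q_i(x,y)$ of nonnegative triples $(z,f,\gamma)$, consisting of an amount $z$, a load vector $f\in\mathbb R^A$, and a cost $\gamma$. Every triple in $Q_i(x,y)$ must satisfy
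$$b_if_a\le \Lambda z\,u_a\qquad\text{for all }a\in A. \tag{2}$$
The remaining conditions depend on $i$. When $x=y$, an $x$-$y$ flow of any value means a circulation.

- For $i=1$, the vector $f$ is an $x$-$y$ flow of value $z$, and $\gamma=\sum_ac_af_a/b_0$.
- For $i\ge2$, form a multigraph on $V$ whose arcs we call *links*. There is a *virtual* link $(v,v')$ for every ordered pair of vertices, equal or not. There is a *real* link for every paid arc $a$ with $u_a\ge b_{i-1}$. We require that each link $\lambda$ can be given a triple $(z_\lambda,f_\lambda,\gamma_\lambda)$ such that:
  - the triple of a virtual link $(v,v')$ lies in $Q_{i-1}(v,v')$;
  - the triple of a real link $a$ is a nonnegative multiple of $(1,\chi_a,c_a/b_{i-1})$;
  - the numbers $z_\lambda$ form an $x$-$y$ flow of value $z$, and $f=\sum_\lambda f_\lambda$ and $\gamma=\sum_\lambda\gamma_\lambda$.

All conditions are linear and homogeneous, so $Q_i(x,y)$ is a convex cone. Unfolding the recursion shows that
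$$\gamma^*=\min\{\gamma:\ (D,f,\gamma)\in Q_d(s,t)\} \tag{LP}$$
is a linear program with $m^{O(d)}$ variables and constraints. We prove in Section 3 that it is feasible. We round its solution to a vector $h\in\mathbb R^A_{\ge0}$, whose cost we measure by the monotone subadditive function
$$\Phi(h)=\sum_{a\in A}c_a\min\{1,h_a/b_0\}.$$

**Algorithm 1** AUGMENT

```
1: B ← {e ∈ E : c_e = 0}
2: while the maximum s-t flow under u^B is less than k do
3:     construct H and solve (LP)
4:     round the solution to a vector h            (Lemma 4)
5:     obtain a set B' from h and add it to B      (Lemma 5)
6: return k paths of an integral flow of value k under u^B
```

We first describe the rounding as a random procedure. Its argument is a triple of $Q_i(x,y)$ from the solution of (LP), with $x\ne y$ and $z>0$.

**Algorithm 2** SAMPLE$(i,z,f,\gamma)$

```
1: if i = 1 then return (b_1/z)·f
2: decompose the link flow (z_λ) into simple x-y paths, discarding cycles
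3: draw q of the paths independently, with probabilities proportional
   to their flow values; call them chains
4: for each chain and each link λ on it do
5:     if λ is a real link a then h_λ ← b_{i-1}·χ_a
6:     else h_λ ← SAMPLE(i-1, z_λ, f_λ, γ_λ), with fresh randomness
7: give each chain the coordinatewise maximum of its vectors h_λ
8: return the sum of the q chain vectors
```

To every vector $h$ formed by the procedure we attach numbers $X$ and $Y_a$, $a\in A$, which bound its cost and its loads. In lines 1 and 5, let $X=\Phi(h)$ and $Y_a=h_a/(d\Lambda u_a)$. In line 7, let $X$ and $Y_a$ be the sums over the links of the chain. In line 8, let $X$ be the sum over the chains, and let $1+Y_a$ be the product of the values $1+Y_a$ of the chains.

**Lemma 3.** *Let $h$ be the output of SAMPLE on $(z,f,\gamma)\in Q_i(x,y)$, and let $\mu_a=b_if_a/(\Lambda zu_a)$. Then:*

1. *every $x$-$y$ cut has capacity at least $b_i$ under $h$;*
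2. *$\Phi(h)\le X$ and $\exp\big(h_a/((d+1)\Lambda u_a)\big)\le1+Y_a$ for all $a$;*
3. *$\mathbb E[X]\le b_i\gamma/z$ and $\mathbb E[Y_a]\le\mu_a/(d+1-i)$ for all $a$.*

*Proof.* We use induction on $i$. By (2), $\mu_a\le1$. Convexity and the bound $\exp(\xi)\le1/(1-\xi)$ for $\xi<1$ give
$$\exp\big(\mu/(l+1)\big)\le1+\mu/l\qquad(0\le\mu\le1,\ l\ge1). \tag{3}$$

Part 1 holds for $i=1$ because $h$ is a flow of value $b_1$. For $i\ge2$, each chain has a link that leaves the source side of the given cut. The vector of that link puts capacity at least $b_{i-1}$ on the cut. The $q$ chains together give $qb_{i-1}=b_i$.

For part 2, the vectors in lines 1 and 5 satisfy $h\le\Lambda u$, so (3) with $l=d$ proves the claim for them. Both inequalities are preserved by lines 7 and 8.

Part 3 follows from the definitions when $i=1$. Let $i\ge2$, and condition on a link $\lambda$ lying on a given chain. The numbers attached to $h_\lambda$ then satisfy
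$$\mathbb E[X]\le\frac{b_{i-1}\gamma_\lambda}{z_\lambda},\qquad \mathbb E[Y_a]\le\frac{b_{i-1}f_{\lambda,a}}{(d+2-i)\Lambda z_\lambda u_a}.$$
For a virtual link this is the induction hypothesis. For a real link it follows from the form of its triple and from $d+2-i\le d$. The link lies on the chain with probability at most $z_\lambda/z$. Summing over links, one chain has $\mathbb E[X]\le b_{i-1}\gamma/z$ and $\mathbb E[Y_a]\le\mu_a/(q(d+2-i))$. The bound on $X$ follows. Since the chains are independent, (3) shows that the output satisfies
$$1+\mathbb E[Y_a]\le\exp\Big(\frac{\mu_a}{d+2-i}\Big)\le1+\frac{\mu_a}{d+1-i}.\qquad\square$$

**Lemma 4.** *From an optimal solution of (LP), one can find in deterministic polynomial time a vector $0\le h\le\Gamma u$ with $\Phi(h)\le2\gamma^*$, under which every $s$-$t$ cut has capacity at least $D$.*

*Proof.* Apply Lemma 3 with $i=d$ and $z=D=b_d$. We have $\gamma^*>0$. Otherwise $h$ would vanish on the paid arcs, and part 1 would give an augmenting path for the maximum flow $\varphi$. Define
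$$\Psi=\frac X{\gamma^*}+\frac1{|A|}\sum_{a\in A}Y_a ,$$
so that $\mathbb E[\Psi]\le 2$.

Fix the chains one at a time, from the top level down, without increasing the conditional expectation of $\Psi$. There are at most $(qn)^d$ choices, each among polynomially many paths. The variables $X$ and $Y_a$ are built from sums and from products of independent variables. Their conditional expectations can therefore be evaluated exactly, bottom up. As $d$ is constant, the rational numbers involved have polynomial length.

The final outcome has $\Psi\le2$. Hence $X\le2\gamma^*$ and $1+Y_a\le1+2|A|\le7m$. Parts 1 and 2 of Lemma 3 complete the proof. □

The function $\Phi$ pays only partly for arcs with $h_a<b_0$. For $r\ge 1$ we can discard these arcs, because a deficient cut contains only $O(K)$ paid arcs. This is why our factor depends on $K$ rather than $k$.

**Lemma 5.** *Given $h$ as in Lemma 4, one can find in polynomial time a set $B'$ of paid arcs with $c(B')\le\Phi(h)$ whose purchase increases the maximum flow by at least $D/(2\Gamma)$.*

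*Proof.* There are two cases.

CASE 1. $r\ge1$. Let $B'$ consist of the paid arcs with $h_a\ge b_0$, so that $c(B')\le\Phi(h)$. It suffices to consider a set $S$ whose cut has capacity less than $k$ under $u^B$. Each paid arc leaving $S$ comes from an edge with $u^B_e=r$, so there are fewer than $k/r\le2K$ of them. Those outside $B'$ have total $h$-value at most $2Kb_0\le D/2$. The free arcs and the arcs of $B'$ leaving $S$ thus have $h$-value at least $D/2$, and capacity at least $D/(2\Gamma)$. The claim follows from (1).

CASE 2. $r=0$. Here $b_0\le D/(4k)<1$. Find an $s$-$t$ flow $h'\le h$ of value $D$. The function $\min\{1,\xi\}$ is affine on each interval $[\lfloor h'_a\rfloor,\lceil h'_a\rceil]$. A minimum-cost flow computation with these intervals as bounds therefore gives an integral flow $h''$ of value $D$ with
$$\sum_ac_a\min\{1,h''_a\}\le\sum_ac_a\min\{1,h'_a\}\le\Phi(h).$$
Let $B'$ be the set of paid arcs used by $h''$. Its cost is the leftmost sum. Since $\Gamma u$ is integral, $h''\le\Gamma u$. Thus $h''/\Gamma$ is a feasible flow of value $D/\Gamma$ on the free arcs and $B'$, and (1) applies again. □

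## 3 An Upper Bound for the Linear Program

In this section, we bound $\gamma^*$ in one iteration of Algorithm 1. The constructions are used only in the analysis. Let $\rho=1$ if $G$ is planar, and $\rho=\min\{\sqrt K,p\}$ otherwise.

By (1), $H$ has an integral $s$-$t$ flow $g\le u$ of value $D$ whose paid arcs are all $r$-vulnerable in the optimal solution. Cancel cycles so that $g$ is acyclic. Let $Z$ be the set of paid arcs used by $g$, and let $C=c(Z)$. Then $C\le\mathrm{OPT}$ and $1\le|Z|\le p$, where $Z\neq\emptyset$ because $\varphi$ is maximum.

Decompose $g$ into paths $P_1,\dots,P_D$. The decomposition is arbitrary unless $G$ is planar. In that case $H$ is planar too, and we use the following standard non-crossing decomposition. Subdivide each arc of $Z$ by a *midpoint*, and then replace every arc by one parallel copy per unit of flow. At each vertex other than $s$ and $t$, repeatedly pair an incoming and an outgoing copy that are consecutive in the cyclic order of the unpaired copies. These pairs do not cross, and following them gives the $D$ paths.

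Give each $a\in Z$ the *weight* $w_a=\lceil|Z|c_a/C\rceil$, and give all other arcs weight zero. The total weight $W$ satisfies $|Z|\le W\le2|Z|$, so $c_a\le2Cw_a/W$ for every arc used by $g$. Let $J=\lfloor\log_2W\rfloor+1$, and note that $J+1\le M$.

**Lemma 6.** *There are sets $Z=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_J=\emptyset$ such that, for each $j$, we have $|Z_j|+2=O(LW/2^j)$, and every subpath of $P_1,\dots,P_D$ that avoids $Z_j$ has weight less than $2^j$.*

*Proof.* For $0<j<J$, draw $\lceil(W/2^j)\ln(2Dn^2)\rceil$ arcs independently, with probabilities $w_a/W$. A subpath of weight at least $2^j$ is missed with probability at most $1/(2Dn^2)$. There are at most $Dn^2$ subpaths, so some outcome $R_j$ meets all those of weight at least $2^j$. Set $R_0=Z$, $R_J=\emptyset$, and $Z_j=\bigcup_{j'\ge j}R_{j'}$. The weight condition also holds for $j=0$, and for $j=J$ because $2^J>W$. The size bound follows by summing a geometric series and using $2^J\le2W$. □

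Deleting the arcs of $Z_j$ splits each of the $D$ paths into subpaths, possibly single vertices. We call these the *segments of scale $j$*. Segments from different paths or scales are regarded as distinct. A segment of scale $j$ costs at most $2^{j+1}C/W$, and a segment of scale $0$ costs nothing. The *children* of a segment of scale $j\ge1$ are the segments of scale $j-1$ into which it splits.

The *type* of a segment of scale $j$ is $(j,a,a')$, where $a$ and $a'$ are the deleted arcs just before and just after it. At the two ends of a path we use $s$ and $t$ in their place. Segments of the same type have the same endpoints and lie on different paths. A type, and each of its segments, is *$i$-thick* if the type has at least $b_i$ segments, and *$i$-thin* otherwise.

**Lemma 7.** *For $1\le i\le d$ and $0\le j\le J$, the number of $i$-thin segments of scale $j$ is $O(\rho\,b_iLW/2^j)$.*

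*Proof.* Let $N=|Z_j|+2$. By Lemma 6, it suffices to prove the bound $O(\rho\,b_iN)$. We give one count for each possible value of $\rho$.

Since $g$ is acyclic, we can number $s$, the arcs of $Z_j$, and $t$ from $1$ to $N$ so that the numbers increase along every path. The *span* of a type $(j,a,a')$ is the number of $a'$ minus the number of $a$. The spans along one path add up to $N-1$. Put $\theta=\sqrt{D/b_i}\le q^{d/2}=O(\sqrt K)$. At most $DN/\theta$ segments have span greater than $\theta$. At most $N\theta$ types have span at most $\theta$, and each thin type has fewer than $b_i$ segments. The number of thin segments is therefore at most
$$DN/\theta+N\theta b_i=2\theta b_iN=O(\sqrt K\,b_iN).$$

Next, there are at most $N^2\le3pN$ types of scale $j$. Hence there are at most $3p\,b_iN$ thin segments.

Finally, let $G$ be planar. Extend each segment of scale $j$ to the midpoints of the adjacent deleted arcs. Since the pairings do not cross, we can pull the paths apart at every vertex other than $s$, $t$, and the midpoints of $Z_j$. The segments become internally disjoint curves joining these $N$ points. Keep one curve of each type. As $g$ is acyclic, the resulting plane graph has no loops or parallel edges. There are thus at most $3N$ types, and at most $3b_iN$ thin segments. □

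The *$i$-expansion* of an $i$-thick segment $\sigma$ is obtained as follows. Start with $\sigma$. While some current segment has positive scale and only $i$-thick children, replace it by its children and the paid arcs between them. The result divides $\sigma$ into segments, called *pieces*, and paid arcs, called *connectors*. It has three properties.

(a) Every piece is $i$-thick, and it either has scale $0$ or has an $i$-thin child.

(b) Every connector $a$ satisfies $u_a\ge g_a\ge b_i$. Indeed, $a$ occurs in the type of an adjacent $i$-thick child, so at least $b_i$ of the paths use it.

(c) A given segment is a piece in the $i$-expansions of at most $M$ segments. Indeed, at each scale at most one segment of its own path contains it.

For an $i$-thick type $\tau$, we now define a random procedure $\mathrm{WALK}(\tau,i)$. It picks a uniformly random segment $\sigma$ of type $\tau$, which we say is *drawn at level $i$*.

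- If $i=1$, it outputs the arcs of $\sigma$, and charges $c_a/b_0$ for each arc $a$.
- If $i\ge2$, it forms the $(i-1)$-expansion of $\sigma$. It outputs each connector $a$ and charges $c_a/b_{i-1}$ for it. For each piece, it calls $\mathrm{WALK}(\tau',i-1)$, where $\tau'$ is the type of the piece.

Let $f^{\tau,i}_a$ be the expected number of times $a$ is output, and let $\gamma^{\tau,i}$ be the expected total charge, both including recursive calls.

**Lemma 8.** *Let $\tau$ be an $i$-thick type whose segments run from $x$ to $y$, and let $1\le l\le i$. In $\mathrm{WALK}(\tau,i)$, any fixed segment is drawn at level $l$ at most $M^{i-l}/b_i$ times in expectation. For $l<i$, the same bound holds for its occurrences as a piece of an $l$-expansion. Moreover, $(1,f^{\tau,i},\gamma^{\tau,i})\in Q_i(x,y)$.*

*Proof.* At level $i$, a segment is drawn with probability at most $1/b_i$. Suppose that every segment is drawn at level $l+1$ at most $\beta$ times in expectation. By (c), every segment occurs as a piece of an $l$-expansion at most $M\beta$ times in expectation. A type with $\nu$ segments is then called at level $l$ at most $\nu M\beta$ times in expectation, and each call draws a given member with probability $1/\nu$. Downward induction on $l$ proves the first two claims.

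An arc $a$ lies in at most $Mg_a$ segments. A call outputs $a$ directly at most once, and only if it draws one of these segments. Hence
$$b_if^{\tau,i}_a\le Mg_a\sum_{l=1}^iM^{i-l}\le2M^dg_a\le\Lambda u_a,$$
which is (2) with $z=1$.

We check the other conditions by induction on $i$. For $i=1$, the vector $f^{\tau,1}$ is an average of $x$-$y$ paths, and the charge is as required.

For $i\ge2$, the $(i-1)$-expansion of a segment of type $\tau$ is an $x$-$y$ walk in the multigraph of links. By (b), each connector $a$ is a real link, and we give it the triple $(1,\chi_a,c_a/b_{i-1})$. Each piece, of type $\tau'$ say, corresponds to the virtual link between its endpoints. We give that link the triple $(1,f^{\tau',i-1},\gamma^{\tau',i-1})$, which lies in the required cone by (a) and induction. All other links get the zero triple.

Now average these assignments over the segments of type $\tau$. The triples stay in their cones by convexity, and their amounts form an $x$-$y$ flow of value $1$. Their loads and costs add up to $f^{\tau,i}$ and $\gamma^{\tau,i}$. □

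**Lemma 9.** *(LP) is feasible, and $\gamma^*=O(\rho\,qL^{d+1})\cdot\mathrm{OPT}$.*

*Proof.* The type $\tau=(J,s,t)$ consists of the $D=b_d$ whole paths, so it is $d$-thick. By Lemma 8, $D\cdot(1,f^{\tau,d},\gamma^{\tau,d})$ is feasible for (LP). We bound its cost $D\gamma^{\tau,d}$ level by level. A call at level $i$ that draws $\sigma$ charges at most $c(\sigma)/b_{i-1}$, apart from its recursive calls.

The single call at level $d$ contributes at most $DC/b_{d-1}=qC$.

A call at level $i<d$ is caused by a piece of an $i$-expansion, and it draws a segment of the same scale $j$ as that piece. If $j=0$, it charges nothing. If $j\ge1$, it charges at most $2^{j+1}C/(Wb_{i-1})$, and by (a) the piece has an $i$-thin child. Every child has a unique parent, so Lemma 7 shows that $O(\rho\,b_iLW/2^j)$ segments of scale $j$ have such a child. By Lemma 8, each of them causes at most $M^{d-i}/D$ calls at level $i$ in expectation. Level $i$ therefore contributes at most
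$$D\sum_{j=1}^JO\Big(\frac{\rho\,b_iLW}{2^j}\Big)\cdot\frac{M^{d-i}}D\cdot\frac{2^{j+1}C}{Wb_{i-1}}=O\big(\rho\,qLM^{d-i+1}C\big).$$
Summing over $1\le i<d$ proves the lemma, since $M=O(L)$ and $C\le\mathrm{OPT}$. □

**Theorem 10.** *For every fixed $\varepsilon>0$, Algorithm 1 is deterministic, runs in time polynomial in the input size and $k$, and approximates the minimum vulnerability problem within a factor of*
$$O\big(K^\varepsilon L^{O(1/\varepsilon)}\min\{\sqrt K,p\}\big).$$
*On planar digraphs, the factor is $O(K^\varepsilon L^{O(1/\varepsilon)})$.*

*Proof.* If $\mathrm{OPT}=0$, the loop is never entered and the output has cost zero. Otherwise, by Lemmas 4, 5 and 9, each iteration buys edges of cost $O(\rho\,qL^{d+1})\cdot\mathrm{OPT}$ and multiplies the deficit by at most $1-1/(2\Gamma)$. The deficit is an integer not exceeding $k$, so there are at most $2\Gamma\ln k+1=O(L^{d+2})$ iterations. Each takes polynomial time. The total cost is $O(\rho\,qL^{2d+3})\cdot\mathrm{OPT}$, and $q=O(K^\varepsilon)$. □

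## 4 A Cube-Root Approximation Factor

In this section, we apply Theorem 10 to MSE, where $K=k/2$ and $p=\mathrm{OPT}$. We may assume that $k\ge2$. Let $\ell$ be the distance from $s$ to $t$. As in [2], our second candidate solution sends all $k$ paths along one shortest path, which shares $\ell$ edges.

**Algorithm 3** SHARED-EDGES

```
1: let S_1 consist of k copies of a shortest s-t path
2: if k > m then return S_1
3: let S_2 be the output of Algorithm 1, run with ε/4 in place of ε
4: return whichever of S_1 and S_2 has fewer shared edges
```

**Lemma 11.** *If $\ell\ge2\,\mathrm{OPT}$, then $k\ell\le2m$. If in addition $G$ is simple, then $\ell\sqrt k\le2n$.*

*Proof.* Let $V_i$ be the set of vertices at distance $i$ from $s$. For $0\le i<\ell$, let $E_i$ be the set of edges from $V_i$ to $V_{i+1}$. The sets $E_i$ are disjoint, and every $s$-$t$ path meets each of them. At least $\ell-\mathrm{OPT}\ge\ell/2$ of these sets contain no shared edge of the optimal solution. Each such set has at least $k$ edges, which gives $k\ell/2\le m$.

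If $G$ is simple, each such index $i$ also satisfies $|V_i||V_{i+1}|\ge k$, and hence $|V_i|+|V_{i+1}|\ge2\sqrt k$. Summing over these indices counts each vertex at most twice, so $\ell\sqrt k\le2n$. □

**Theorem 12.** *For every fixed $\varepsilon>0$, Algorithm 3 is a deterministic polynomial-time $O(m^{1/4+\varepsilon})$-approximation algorithm for MSE. On simple digraphs, its factor is $O(n^\varepsilon\min\{n^{1/3},m^{1/4}\})$.*

*Proof.* If $\mathrm{OPT}=0$, there are $k$ edge-disjoint paths, so $k\le m$ and line 3 finds an optimal solution. Assume that $\mathrm{OPT}\ge1$.

CASE 1. $\ell<2\,\mathrm{OPT}$. Then $S_1$ is a 2-approximation.

CASE 2. $\ell\ge2\,\mathrm{OPT}$. Then $\ell\ge2$, so Lemma 11 gives $k\le m$ and line 3 is executed. In particular, $K^{\varepsilon/4}L^{O(1/\varepsilon)}=O(m^{\varepsilon/2})$. By Theorem 10, the better of $S_1$ and $S_2$ has factor $O(m^{\varepsilon/2}\alpha)$, where
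$$\alpha=\min\Big\{\sqrt k,\ \mathrm{OPT},\ \frac\ell{\mathrm{OPT}}\Big\}.$$
Lemma 11 gives
$$\alpha^4\le k\cdot\mathrm{OPT}\cdot\frac\ell{\mathrm{OPT}}=k\ell\le2m,$$
which proves the first bound. If $G$ is simple, the lemma also gives
$$\alpha^3\le\sqrt k\cdot\mathrm{OPT}\cdot\frac\ell{\mathrm{OPT}}=\ell\sqrt k\le2n.$$
In that case $m^{\varepsilon/2}\le n^\varepsilon$, and the second bound follows. □

The next statement is immediate from Theorem 12 and, for planar graphs, from using the planar bound of Theorem 10 in Case 2.

**Corollary 13.** *For every fixed $\varepsilon>0$, Algorithm 3 has factor $O(n^{1/4+\varepsilon})$ on digraphs with $m=O(n)$, including those of bounded degree. On simple planar digraphs, it has factor $O(n^\varepsilon)$.*

## 5 Conclusion

We reduced the approximation exponent of MSE on simple digraphs from $3/4$ to $1/3+\varepsilon$, and on sparse digraphs from $1/2$ to $1/4+\varepsilon$. Both bounds rest on one algorithm for minimum vulnerability, whose factor is controlled both by $\sqrt{k/(r+1)}$ and by the number of vulnerable edges in an optimal solution. We do not know whether the exponents $1/3$ and $1/4$ can be lowered. It is also open whether the logarithmic terms in Theorem 10 can be removed for arbitrary thresholds and capacities, which would give a sublinear factor depending only on $k/(r+1)$.
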